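# On the Number of Chips per User Needed for Unit Asymptotic Multiuser Efficiency in CDMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedaghat, Müller and Marvasti showed that dense random spreading keeps the optimum asymptotic multiuser efficiency close to 1 while the load $K/N$ grows logarithmically with the number of users $K$. We determine how sparse the signatures can be made. We consider synchronous CDMA with equal-power BPSK users and jointly designed real signatures of large length $N$. With two nonzero chips per user, the largest load is bounded at efficiency 1, and is of order $\sqrt{\log N}$ at any fixed efficiency in $(0,1)$. With three, efficiency 1 is attained at load $\frac12\log_2N-O(\log\log N)$, even by a polynomial-time detector. No signature set with efficiency bounded away from 0 exceeds this load by more than $O(\log\log N)$. Finally, let each user have at most $d\to\infty$ nonzero chips, taken up to a common scale from a fixed finite symmetric set of real algebraic numbers of rational rank $r$. The largest load at efficiency 1 is then $(\frac12+o(1))\min\{r\log_2d,\log_2N\}$.

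## I. Introduction

The optimum asymptotic multiuser efficiency $\eta$ measures the fraction of a user's energy that remains useful to the optimum detector at high SNR [1]. Tse and Verdú [2] proved that $\eta\to1$ under i.i.d. spreading at every constant load. Sedaghat, Müller and Marvasti [3] allowed the load to grow as $K/N=\zeta\log_3K$. They obtained $\eta\to1$ for $\zeta<3/8$ with antipodal chips and for $\zeta<1/2$ with Gaussian chips. They also showed that a random matrix over a finite symmetric alphabet of rational rank $r$ is detecting, that is, injective on binary inputs, for $\zeta<r/2$. They left open the efficiency attainable with such alphabets at logarithmic load. In their antipodal and Gaussian ensembles, every user occupies all $N$ chips.

Low-density signatures occupy only a few chips per user. They have been studied at constant load by simulation and by statistical mechanics [4], [5], and have been designed for large minimum distance [6], [7]. The closest work is that of Song, Wang and Cheng [7]. For QPSK and complex unit-modulus chips, they construct sparse families that attain the single-user distance at loads below 2. Detecting matrices with load $(\frac12+o(1))\log_2N$ are classical [8]–[10], and extensions to larger alphabets appear in [11]. Those constructions guarantee unique decodability rather than the single-user distance.

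In this paper we ask how many chips per user are needed for the conclusion of [3], when real signatures may be designed jointly. Two chips do not suffice: at the load of [3], every two-chip design has $\eta=O(1/\log N)$. We find the whole two-chip tradeoff for $\eta\ge1/\log_2N$, up to absolute constants. Three chips suffice, and they reach $\zeta\to\frac12\log_23\approx0.79$, which is the limit for arbitrary signatures. The three-chip design uses more amplitudes as $N$ grows, and this is unavoidable. With a fixed real algebraic alphabet of rank $r$, the same load needs $N^{1/r+o(1)}$ chips per user. Thus the rank introduced in [3] governs the sparsity at which unit efficiency is possible.

The gap between two and three chips has a precedent in Gallager's analysis of parity-check codes of column weights two and three [12]. We also use binary expansions as in coin weighing [9], the ternary matrices of Chang and Weldon [10], expander arguments from [13], [14], and the two-range union bound of [3].

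Section II treats two and three chips per user. Section III treats fixed alphabets, and Section IV concludes. Four auxiliary lemmas are proved in the appendices.

## II. Optimum Asymptotic Multiuser Efficiency

Consider the channel
$$y=Hb+\nu,\qquad b\in\{\pm1\}^K,\qquad \nu\sim\mathcal N(0,\sigma^2I),$$
where $H$ is a real $N\times K$ matrix with columns of unit norm. The smallest optimum asymptotic efficiency among the users is [1]
$$\eta(H)=\min_{x\in\{0,\pm1\}^K\setminus\{0\}}\|Hx\|^2\le1 .$$
We call such an $x$ an error vector, and its number of nonzero entries its weight. Distinct noiseless received vectors are at distance at least $2\sqrt{\eta(H)}$.

For $0<\gamma\le1$, let $K_d(N,\gamma)$ be the largest $K$ for which some $H$ with at most $d$ nonzero entries per column has $\eta(H)\ge\gamma$. Clearly $K_1(N,\gamma)=N$. Logarithms are to base 2, and $L=\log N$. We begin with the standard sphere-packing bound and a fact about binary expansions.

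**Lemma 1.** If $\eta(H)\ge\gamma>0$, then $K\le1+N\log(1+\sqrt{2K/\gamma})$. In particular, for fixed $\gamma$,
$$K\le\tfrac12N\log N+O(N\log\log N).$$

*Proof.* The average of $\|Hb\|^2$ over $b$ is $K$, so at least $2^{K-1}$ of the points $Hb$ have norm at most $\sqrt{2K}$. The open balls of radius $\sqrt\gamma$ around them are disjoint and lie in a ball of radius $\sqrt{2K}+\sqrt\gamma$. Comparing volumes gives the first claim. Hence $K/N\le\frac12L+\frac12\log(K/N)+O(1)$, which gives the second. ∎

**Lemma 2.** For any integers $z_1,\dots,z_m$ and any nonzero $x\in\{0,\pm1\}^m$,
$$\Big|\sum_{j=1}^m x_j\,(z_j+2^{j-1-m})\Big|\ge2^{-m}.$$

*Proof.* Multiplied by $2^m$, the sum is an integer. If $j$ is the first index with $x_j\ne0$, this integer is not divisible by $2^j$, so it is nonzero. ∎

### A. Signatures with two nonzero chips

We view the chips as vertices and the users as edges of a multigraph. The construction needs the following graph.

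**Lemma 3.** Let $N$ be sufficiently large, $n=\lfloor N/2\rfloor$ and $1\le m\le L$. There is a bipartite multigraph with $n$ vertices on each side and at least $mn-N^{1/4}$ edges, properly edge-colored with the colors $1,\dots,m$, in which no connected subgraph $F$ with at least one edge has all of the following properties:

- (a) $F$ has at most $N^{1/30}$ edges.
- (b) $F$ has at most one vertex of degree one.
- (c) The sum of $|i-j|$ over the vertices of degree two in $F$ is less than $L/100$, where $i,j$ are the two colors at the vertex.

*Proof.* See Appendix A. ∎

**Theorem 1.** Let
$$\Phi=1+(1-\gamma)\sqrt{\frac{\log N}{\gamma}} .$$
For all $N\ge2$ and $0<\gamma\le1$,
$$K_2(N,\gamma)\le30\,N\Phi .$$
There is an absolute constant $N_0$ such that, for $N\ge N_0$ and $1/\log N\le\gamma\le1$,
$$K_2(N,\gamma)\ge N\Phi/500 .$$

*Proof.* **Upper bound.** Let $\eta(H)\ge\gamma$. For each column, choose a *main* chip at which its entry has the largest modulus. Write the moduli of its entries as $\cos\varphi$ and $\sin\varphi$, with $0\le\varphi\le\pi/4$. Call the column *lopsided* if $\sin^2\varphi<\gamma/2$.

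Suppose two lopsided columns share their main chip and no other chip. Their inner product then exceeds $1-\gamma/2$ in modulus, so their sum or difference has squared norm below $\gamma$. This is impossible. Therefore all lopsided columns with a given main chip lie in one coordinate plane. After sign changes they lie on an arc of length $\pi/2$, at mutual distances at least $\sqrt\gamma$. Hence there are at most $N\big(1+\pi/(2\sqrt\gamma)\big)$ lopsided columns in total.

The other columns have two nonzero entries, and their angles lie in an interval of length $\frac12\arcsin(1-\gamma)\le1-\gamma$. Cover this interval by at most $1+(1-\gamma)/\delta$ intervals of length $\delta=\sqrt{\gamma/(3L)}$. We claim that each of them contains the angles of fewer than $16N$ of these columns.

Suppose that one contains at least $16N$. Give every chip $\ell$ a type, I or II, and a sign $s_\ell$, all independently and uniformly. Keep a column $k$ from this interval if its main chip has type I, its other chip has type II, and $s_\ell H_{\ell k}$ has opposite signs at the two chips. Each column is kept with probability $1/8$, so some outcome keeps at least $2N$ columns.

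A loopless multigraph with $N$ vertices and at least $2N$ edges has a subgraph of minimum degree at least three. It therefore has a cycle of length at most $2L$ [15, Sec. 1.3], where two parallel edges count as a cycle. Orient such a cycle of kept columns. For each column $k$ on it, choose $x_k=\pm1$ so that $s_\ell x_kH_{\ell k}$ is positive at the head, and hence negative at the tail. Set the other entries of $x$ to zero.

At each chip of the cycle, $Hx$ is up to sign a difference of two cosines or of two sines, with angles at most $\delta$ apart. Thus $\|Hx\|^2\le2L\delta^2<\gamma$, a contradiction. This proves the claim.

Since $1/\sqrt\gamma\le1+(1-\gamma)/\sqrt\gamma\le\Phi$, we obtain
$$\frac KN\le17+\frac{\pi}{2\sqrt\gamma}+16\sqrt3\,(\Phi-1)\le30\,\Phi .$$

**Lower bound.** If $\Phi\le500$, take the identity matrix. Otherwise put
$$J=\Big[\frac1{\sqrt2}-\frac{1-\gamma}5,\ \frac1{\sqrt2}\Big],\qquad h=\sqrt{\frac{300\gamma}{L}},\qquad m=\Big\lfloor\frac{|J|}{h}\Big\rfloor-1 .$$
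Every point of $J$ is at least $\max\{1/2,\sqrt{\gamma/2}\}$. Also $|J|/h=(\Phi-1)/(50\sqrt3)$, and $\Phi-1\le L$ because $\gamma\ge1/L$. Therefore
$$\frac{\Phi-175}{87}\le m\le\frac L{86}.$$
With $z=\lfloor(\min J)/h\rfloor$, define
$$a_j=h\,(z+j+2^{j-1-m})\in J,\qquad a_j'=\sqrt{1-a_j^2},\qquad 1\le j\le m .$$
All these amplitudes are at least $\sqrt{\gamma/2}$. Moreover $|a_i-a_j|\ge h|i-j|$, and since $a_j\ge1/2$, also $|a_i'-a_j'|\ge h|i-j|/\sqrt3$.

Take the graph of Lemma 3. An edge of color $j$ becomes a user with amplitude $a_j$ on its left chip and $a_j'$ on its right chip. For large $N$, the number of users is at least $mN/3\ge N\Phi/500$.

Suppose that an error vector has $\|Hx\|^2<\gamma$, and let $F$ be the subgraph formed by its support. Since $\|Hx\|^2$ is additive over the components of $F$, we may assume that $F$ is connected. We bound the contribution of each vertex to $\|Hx\|^2$.

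- A vertex of degree one contributes at least $\gamma/2$. So (b) holds.
- A vertex of degree two with colors $i,j$ contributes at least $h^2(i-j)^2/3\ge100\gamma|i-j|/L$. So (c) holds.
- By Lemma 2, every left vertex of $F$ contributes at least $h^24^{-m}\ge300\gamma L^{-1}N^{-1/43}$. Hence $F$ has at most $mLN^{1/43}\le N^{1/30}$ edges, and (a) holds.

This contradicts Lemma 3. ∎

Thus $K_2(N,1)=\Theta(N)$, while $K_2(N,\gamma)=\Theta(N\sqrt{\log N})$ for fixed $0<\gamma<1$. At load $\zeta\log_3K$ with fixed $\zeta>0$, the upper bound forces $\eta=O(1/\log N)$.

### B. Signatures with three nonzero chips

Divide the chips into one group of $n=N-2n'$ *digit chips* and two groups of $n'=\lfloor N/L\rfloor$ chips each. Index the users by pairs $(i,j)$ with $1\le i\le n$ and $1\le j\le m$. User $(i,j)$ occupies digit chip $i$ and one chip from each small group. The latter are chosen independently and uniformly. Write $\Gamma(S)$ for the set of chips occupied by a set $S$ of users, and put $s_0=N/L^{14}$.

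**Lemma 4.** Let $1\le m\le L/2$. With probability $1-o(1)$ as $N\to\infty$, one can delete at most $L^{22}$ users so that:

- (i) every chip carries at most $L^3$ users;
- (ii) $|\Gamma(S)|\ge\frac74|S|$ whenever $|S|\le s_0$;
- (iii) $|\Gamma(S)|\ge2|S|+1$ whenever $1\le|S|\le7$.

*Proof.* See Appendix B. ∎

Fix such an outcome, and let $A$ be its $0/1$ chip–user incidence matrix. The next lemma is used only for the detector. Its first step is the argument of [14].

**Lemma 5.** If $x$ has at most $s_0/(3L^3)^4$ nonzero entries, then $x$ is the unique minimizer of $\|x'\|_1$ over real vectors $x'$ with $Ax'=Ax$.

*Proof.* Let $v$ have at most $s_0$ nonzero entries, and write $k\sim\ell$ if user $k$ occupies chip $\ell$. We have
$$|(Av)_\ell|\ge2\max_{k\sim\ell}|v_k|-\sum_{k\sim\ell}|v_k| .$$
Summing over $\ell$ and using (ii) gives
$$\|Av\|_1\ge2\int_0^\infty\big|\Gamma(\{k:|v_k|>t\})\big|\,dt-3\|v\|_1\ge\tfrac12\|v\|_1 .\tag{1}$$

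Now let $Au=0$ with $u\neq0$, and write $u_T$ for the restriction of $u$ to a set $T$. Let $T_0$ be the support of $x$, and let $T_{i+1}$ consist of all users that occupy a chip in $\Gamma(T_i)$. By (i), $|T_i|\le s_0$ for $i\le4$.

The vector $Au_{T_i}$ is supported on $\Gamma(T_i)$, where it equals $-Au_{T_{i+1}\setminus T_i}$. By (1),
$$\tfrac12\|u_{T_i}\|_1\le3\|u_{T_{i+1}\setminus T_i}\|_1,\qquad 0\le i\le4 .$$
Hence $\|u_{T_{i+1}}\|_1\ge\frac76\|u_{T_i}\|_1$. Since $(7/6)^5>2$, we get $\|u\|_1>2\|u_{T_0}\|_1$. Therefore
$$\|x+u\|_1\ge\|x\|_1+\|u\|_1-2\|u_{T_0}\|_1>\|x\|_1 .\qquad∎$$

**Theorem 2.** For every sufficiently large $N$ there is a signature matrix $H$ with three nonzero entries per column such that
$$K\ge\tfrac12N\log N-19N\log\log N\qquad\text{and}\qquad\eta(H)=1 .$$
A detector using $N^{O(1)}$ arithmetic operations recovers $b$ whenever $\|\nu\|<1$, and so it also has asymptotic efficiency 1. Consequently, for every $d\ge3$ and every fixed $0<\gamma\le1$,
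$$K_d(N,\gamma)=\tfrac12N\log N+O(N\log\log N).$$

*Proof.* **Construction.** Put
$$m=\lfloor L/2-18\log L\rfloor,\qquad z=\lceil L^4\rceil,\qquad c=1/\sqrt3,$$
and use the supports given by Lemma 4. The number of users is at least $nm-L^{22}\ge\frac12NL-19N\log L$.

User $(i,j)$ has amplitude $a_j$ on its digit chip and amplitude $a_j'$ on each of its other two chips, where
$$a_j=\frac cz\,(z+2^{j-1-m}),\qquad a_j'=\sqrt{\frac{1-a_j^2}2}.$$
Every column has unit norm. From $c^2-a_j'^2=(a_j^2-c^2)/2$ we get $0<c-a_j'\le a_j-c$. Hence all nonzero entries are within $c/(2z)$ of $c$. In particular they exceed $1/2$, and by (i),
$$\|Hx/c-Ax\|_\infty\le\frac1{2L}\qquad\text{for all }x\in\{0,\pm1\}^K.\tag{2}$$

Let $\rho=c\,2^{-m}/z$ and $s_1=m/\rho^2$. Since $4^m\le NL^{-36}$, we have $s_1\le3NL^{-27}$. For large $N$ this gives
$$(3L^3)^4s_1\le s_0 .\tag{3}$$

**Efficiency.** Let $x$ be an error vector with support $S$. If $|S|=1$, then $\|Hx\|=1$.

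If $2\le|S|\le s_0$, at least $2|\Gamma(S)|-3|S|$ chips carry exactly one user of $S$. This number is at least 4, by (iii) when $|S|\le7$ and by (ii) when $|S|\ge8$. Each such chip contributes more than $1/4$ to $\|Hx\|^2$.

If $|S|>s_0$, then $S$ occupies at least $|S|/m$ digit chips. By Lemma 2, each of them contributes at least $\rho^2$. Thus $\|Hx\|^2\ge|S|/s_1\ge1$ by (3). Hence $\eta(H)=1$.

**Detector.** Assume that $\|\nu\|<1$. The detector has three steps.

1. On each digit chip, choose the data of its users so that the noiseless value is closest to the received sample. There are at most $2^m\le\sqrt N$ candidates, and their values are $2\rho$-separated by Lemma 2. A wrong decision on chip $\ell$ requires $|\nu_\ell|\ge\rho$, which occurs on fewer than $\rho^{-2}$ chips. If $\hat b$ is the resulting estimate, then $x=(b-\hat b)/2$ has weight at most $s_1$.

2. Round every coordinate of $(y-H\hat b)/(2c)=Hx/c+\nu/(2c)$ to the nearest integer. Write the result as $p=Ax+\xi$, where $\xi$ is an integer vector. By (2), $\xi_\ell\ne0$ requires $|\nu_\ell|\ge c(1-1/L)>1/2$. This occurs on at most three chips. Also $|\xi_\ell|\le\frac{\sqrt3}2+\frac1{2L}+\frac12<2$. So $\xi$ is one of $O(N^3)$ known vectors.

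3. For each candidate $\xi$ with $\|p-\xi\|_\infty\le L^3$, minimize $\|x'\|_1$ subject to $Ax'=p-\xi$. This is a linear program with integer data of polynomial size. Output $b'=\hat b+2x'$ if $b'\in\{\pm1\}^K$ and $\|y-Hb'\|<1$.

By (3) and Lemma 5, the correct $\xi$ yields $b'=b$. No other $b'$ passes the test, because the noiseless received vectors are 2-separated.

The bit-error rate is therefore at most $\mathrm P(\|\nu\|\ge1)$. For fixed $N$, we have $-2\sigma^2\ln\mathrm P(\|\nu\|\ge1)\to1$ as $\sigma\to0$. So the detector has asymptotic efficiency 1. The last assertion of the theorem follows from Lemma 1. ∎

## III. Finite Chip Alphabets and Detecting Matrices

The design of Theorem 2 uses $\Theta(\log N)$ different amplitudes. We now fix the alphabet.

Let $\Sigma$ be a nonempty finite symmetric set of nonzero real numbers. As in [3], let $r=\operatorname{rank}(\Sigma)$ be the dimension of its span over $\mathbb Q$. Define $K_d^\Sigma(N,\gamma)$ like $K_d(N,\gamma)$, with the further requirement that all nonzero entries of $H$ lie in $\lambda\Sigma$ for one scale factor $\lambda>0$.

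The additive group generated by $\Sigma$ has a basis $\theta=(\theta_1,\dots,\theta_r)$. Thus each $\alpha\in\Sigma$ equals $\langle\theta,\iota(\alpha)\rangle$ for a unique $\iota(\alpha)\in\mathbb Z^r$. Put $C_0=\max_{\alpha}\|\iota(\alpha)\|_\infty$. A matrix is *detecting* if it maps no error vector to zero. The first lemma is the entropy argument of coin weighing [8], [11], applied to sparse columns.

**Lemma 6.** If a detecting $N\times K$ matrix $B$ over $\Sigma\cup\{0\}$ has at most $d$ nonzero entries per column, then
$$\frac KN\le\frac r2\log\Big(2\pi\mathrm e\Big(C_0^2\,d\,\frac KN+1\Big)\Big).$$
In particular, $K/N$ is bounded for bounded $d$, and $K/N\le(\frac r2+o(1))\log d$ as $d\to\infty$.

*Proof.* For uniform $b$, the vector $Bb$ has entropy $K$. Let row $\ell$ have $k_\ell$ nonzero entries. Then $(Bb)_\ell$ is determined by its $r$ integer coordinates in the basis $\theta$, and each has variance at most $C_0^2k_\ell$.

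An integer random variable of variance $V$ has entropy at most $\frac12\log\big(2\pi\mathrm e(V+\frac1{12})\big)$. Sum this bound over all coordinates, and use concavity together with $\sum_\ell k_\ell\le dK$. ∎

For the construction we need a small detecting matrix that maps the error vectors to few distinct points.

**Lemma 7.** For every $\epsilon>0$ there is a detecting matrix $G$ over $\{0,\pm1\}$, with some number $\kappa$ of columns, such that the set $\mathcal V=G\{0,\pm1\}^\kappa$ satisfies $\log|\mathcal V|\le(1+\epsilon/4)\kappa$.

*Proof.* See Appendix C. ∎

We use two published results.

- **Schmidt's theorem** [16, Ch. VI]. If $\theta_1,\dots,\theta_r$ are real algebraic numbers, linearly independent over $\mathbb Q$, then for every $\delta>0$ there is $c_\delta>0$ such that
$$|\langle\theta,Z\rangle|\ge c_\delta\|Z\|_\infty^{1-r-\delta}\qquad\text{for all }Z\in\mathbb Z^r\setminus\{0\}.\tag{4}$$
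- **The local bound for random walks** [17, Sec. 7]. Fix a symmetric, finitely supported law on $\mathbb Z^r$ whose support spans $\mathbb R^r$. A sum of $u$ independent samples takes any given value with probability $O(u^{-r/2})$, uniformly in the value.

**Lemma 8.** Let $\Sigma$ consist of algebraic numbers, and let $0<\epsilon<1$. For every sufficiently large $n$ there is an $n\times k$ matrix $D$ over $\Sigma\cup\{0\}$ such that
$$(1-\epsilon)\tfrac r2\,n\log n\le k\le\tfrac r2\,n\log n$$
and $\|Dx\|^2\ge n^{2-r-\epsilon/4}$ for every error vector $x$.

*Proof.* Fix $G$ from Lemma 7. Constants below may depend on $\Sigma$ and $\epsilon$. Let $t=\lceil(1-\epsilon)rn\log n/(2\kappa)\rceil$ and $k=t\kappa$. Each row of $D$ consists of $t$ blocks. Each block is a uniformly chosen row of $G$, multiplied by a uniformly chosen element of $\Sigma$. All choices are independent.

Split an error vector into blocks, $x=(x^1,\dots,x^t)$. Then $Dx$ depends on $x$ only through
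$$v=(Gx^1,\dots,Gx^t)\in\mathcal V^t ,$$
and $v\ne0$ because $G$ is detecting. We take the union bound over $v$ instead of over $x$.

Fix $v$ with $u\ge1$ nonzero blocks. A coordinate of $Dx$ equals $\langle\theta,Z\rangle$, where $Z\in\mathbb Z^r$ is a sum of $u$ independent terms. Each term is $\iota(\alpha)$ times a uniformly chosen entry of a nonzero block of $v$. Its law is symmetric and bounded, and its support spans $\mathbb R^r$. Only finitely many such laws occur.

Conditioning on all terms but one shows that $\mathrm P(Z=0)$ is bounded away from 1. At least $u/|\mathcal V|$ terms have the same law, so the local bound also gives $\mathrm P(Z=0)=O(u^{-r/2})$. Since $u\le t=O(n\log n)$, Hoeffding's inequality gives
$$\mathrm P\big(\|Z\|_\infty>\sqrt n\log^2n\big)\le\exp(-\Omega(\log^3n)).$$
Call the row *good* for $v$ if $0<\|Z\|_\infty\le\sqrt n\log^2n$. For some positive constants $c_1,c_2$, it fails to be good with probability at most
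$$q_u=\min\{1-c_1,\ c_2u^{-r/2}\}.$$

By (4) with $\delta=\epsilon/10$, a good row contributes at least $n^{1-r-\epsilon/8}$ to $\|Dx\|^2$. It therefore suffices that every nonzero $v$ has at least $n/\log n$ good rows. For a given $v$, this fails with probability at most
$$\binom n{\lfloor n/\log n\rfloor}q_u^{\,n-n/\log n}=2^{o(n)}q_u^{\,n-n/\log n}.$$

We split the union bound into two ranges.

- The number of $v$ with $u\le n/\log n$ is at most $\sum_{u\le n/\log n}\binom tu|\mathcal V|^u=2^{o(n)}$. Each fails with probability $2^{-\Omega(n)}$.
- The number of remaining $v$ is at most $|\mathcal V|^t\le2^{(1+\epsilon/4)k}$. Each fails with probability at most $2^{-(1-o(1))\frac r2n\log n}$.

Since $(1+\epsilon/4)(1-\epsilon)<1$, the total failure probability tends to 0. ∎

A second matrix handles error vectors of small weight.

**Lemma 9.** Fix $0<\epsilon<1$. Let $g=g(N)\to\infty$ be an integer with $g=O(N^{1-\epsilon})$, and let $K\le N^2$. For large $N$ there is a $0/1$ matrix $P$ with at most $\epsilon N$ rows, $K$ columns and $g$ ones per column, such that $\|Px\|^2\ge3g/2$ for every error vector of weight between $2$ and $N^{1-\epsilon/2}$.

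*Proof.* See Appendix D. ∎

**Theorem 3.** Let $\Sigma$ be a fixed nonempty finite symmetric set of nonzero real algebraic numbers, of rank $r$. Fix $0<\gamma\le1$. If $N\to\infty$ and $d=d(N)\to\infty$, then
$$K_d^\Sigma(N,\gamma)=\big(\tfrac12+o(1)\big)\,N\min\{r\log d,\ \log N\}.$$
The upper bound holds without the assumption that $\Sigma$ is algebraic.

*Proof.* The upper bound follows from Lemmas 1 and 6. For the lower bound it suffices to take $\gamma=1$.

Fix $0<\epsilon<1/2$. Let $\alpha_1>\dots>\alpha_q$ be the positive elements of $\Sigma$, and put
$$n=\big\lfloor\min\{d,N^{1/r}\}^{1-\epsilon}\big\rfloor,\qquad g=2qn .$$
We build an $N\times K$ matrix $B$ by stacking three parts and filling any unused rows with zeros.

1. The first part is block diagonal, with $\lfloor((1-\epsilon)N-qn)/n\rfloor$ copies of the $n\times k$ matrix $D$ from Lemma 8. It determines $K$, and $K\le N^2$.
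2. The second part has $qn$ rows and equalizes the energies. Its entries are chosen so that, in the first two parts together, every column has exactly $n$ entries of modulus $\alpha_i$ for each $i$.
3. The third part is $\alpha_1P$, with $P$ from Lemma 9.

Every column has $3qn$ nonzero entries, and $3qn\le d$ for large $N$. All columns have the same squared norm
$$E=g\alpha_1^2+n\sum_i\alpha_i^2\le\tfrac32\,g\alpha_1^2 .$$
Put $H=B/\sqrt E$. We show that $\|Bx\|^2\ge E$ for every error vector $x$.

For weight one, equality holds. For weights from $2$ to $N^{1-\epsilon/2}$, the third part alone contributes at least $\frac32g\alpha_1^2\ge E$.

An error vector of larger weight meets at least $N^{1-\epsilon/2}/k$ copies of $D$. Using $k=O(n\log n)$, $E=O(n)$ and $n^r\le N^{1-\epsilon}$, we obtain
$$\frac{\|Bx\|^2}{E}\ge\frac{N^{1-\epsilon/2}\,n^{2-r-\epsilon/4}}{kE}
=\Omega\Big(\frac{N^{1-\epsilon/2}}{n^{r+\epsilon/4}\log n}\Big)
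=\Omega\Big(\frac{N^{\epsilon/4}}{\log N}\Big),$$
which exceeds 1 for large $N$. Hence $\eta(H)=1$.

Finally,
$$\frac KN\ge(1-\epsilon-o(1))\frac kn\ge\big((1-\epsilon)^3-o(1)\big)\,\tfrac12\min\{r\log d,\log N\}.$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

Consider again the load $\zeta\log_3K$ of [3], with fixed $0<\zeta<\frac12\log3$. By Lemma 6 and Theorem 3, the least number of chips per user that permits $\eta=1$ over a real algebraic alphabet of rank $r$ is
$$d=N^{2\zeta/(r\log3)+o(1)} .$$
For antipodal chips at $\zeta=3/8$, the exponent is about $0.473$. The alphabet $\{\pm1,\pm\sqrt2\}$ halves it.

Algebraicity was used only through (4), and some arithmetic condition is necessary. Let $\Sigma=\{\pm1,\pm\vartheta\}$, where $\vartheta\in(1,2)$ is irrational and $|\vartheta-a/q|\le2^{-q}$ for infinitely many fractions $a/q$. Take $N=2^{\lfloor q/4\rfloor}$ and $d=\lfloor\sqrt N\rfloor$.

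Replacing $\vartheta$ by $a/q$ moves each column of $H$ by at most $2^{-q}$, and therefore moves $Hx$ by at most $K2^{-q}=o(1)$. So a matrix with $\eta\ge\gamma$ remains detecting. Its alphabet now has rank one, with $C_0=O(\log N)$, and Lemma 6 gives $K/N\le(\frac14+o(1))\log N$. This is half the value that the formula of Theorem 3 would give for $r=2$.

## IV. Conclusion

For equal-power BPSK users with jointly designed real signatures, three is the least number of chips per user that allows unit efficiency at logarithmic load. Three chips already attain the largest load possible for any signatures, up to $O(\log\log N)$, and they admit a polynomial-time detector of unit efficiency. Two chips allow only a load of order $\sqrt{\log N}$ at a fixed efficiency in $(0,1)$. For a fixed real algebraic alphabet and $d\to\infty$, the largest load is determined to first order by $d$, $N$ and the rank.

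The constructions are probabilistic and require large $N$. We have not determined the sharp constants in Theorem 1 or the second-order term in Theorem 2.

## Appendix A: Proof of Lemma 3

For each color, take an independent uniformly random perfect matching between the two sides. We bound the expected number of connected subgraphs $F$ that satisfy (a)–(c).

Let $F$ have $v$ vertices and $e$ edges, and put $k=e-v$. By (b), $F$ is not a tree, so $k\ge0$. Let $W$ be the set of vertices whose degree is not two. If $F$ is a cycle, let $W$ consist of one of its vertices instead. Since $\sum(\deg-2)=2k$, property (b) gives $w:=|W|\le2k+2$.

The edges of $F$ split into $p=w+k\le3k+2$ paths, possibly closed, with ends in $W$ and interior vertices outside $W$. We describe $F$ by the following data:

- the set $W$, in at most $(2n)^w$ ways;
- the two ends and the first color of each path, in at most $(mw^2)^p$ ways;
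- the sequence of color increments along each path;
- the interior vertices, in at most $n^{v-w}$ ways, since their sides are determined.

The increments are nonzero integers. By (c), their absolute values have total less than $L/100$. Give an increment $i$ the weight $5^{-|i|}$. The nonzero integers have total weight $1/2$, so the finite sequences, weighted by products, have total weight 2. Hence there are at most $2^p5^{L/100}\le2^pN^{1/40}$ choices for the $p$ sequences.

The $e$ prescribed colored edges are all present with probability at most $(n-e)^{-e}$, which is at most $2n^{-e}$ by (a). Also $w\le p$, and $w\le e\le N^{1/30}$ gives $4mw^2\le N^{1/10}$. For given $k$ and $w$, the expected number of subgraphs is therefore at most
$$2\,(4mw^2)^pN^{1/40}n^{-k}\le2N^{(3k+2)/10+1/40}\,n^{-k}.$$
The sum over $k\ge0$ and $w\le2k+2$ is $O(N^{9/40})$. Thus some outcome has at most $N^{1/4}$ such subgraphs. Deleting one edge from each proves the lemma.

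## Appendix B: Proof of Lemma 4

A digit chip carries $m$ users. The number of users on any other chip is binomial with mean $O(L^2)$. So (i) holds with probability $1-o(1)$, by the Chernoff bound.

Let $1\le s\le s_0$. The number of sets $S$ of $s$ users that occupy exactly $u$ digit chips is at most
$$\binom nu\binom{um}s\le(\mathrm e^2m)^s(n/s)^u .$$
Expose the $2s$ random chips of $S$ one at a time, and let $R$ count the choices that repeat an earlier one. Then $|\Gamma(S)|=u+2s-R$. Each choice is a repetition with conditional probability at most $s/n'$. For $\tau\ge0$, it follows that
$$\mathrm P\big(|\Gamma(S)|\le(2-\tau)s\big)\le4^s(s/n')^{u+\tau s}.$$
Summing over $u\le s$, the expected number of sets of size $s$ with $|\Gamma(S)|\le(2-\tau)s$ is at most
$$s\,(4\mathrm e^2mn/n')^s(s/n')^{\tau s}\le L^{3s}(s/n')^{\tau s}.$$

For $\tau=1/4$, this is at most $(2/L)^{s/4}$, whose sum over $s\ge1$ tends to 0. This gives (ii).

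For $\tau=0$, the expected number of sets violating (iii) is at most $7L^{21}$. With probability $1-o(1)$ there are at most $L^{22}$ of them, and we delete one user from each. Deletion preserves (i) and (ii).

## Appendix C: Proof of Lemma 7

We use the matrices of Chang and Weldon [10]:
$$G_0=(1),\qquad G_j=\begin{pmatrix}G_{j-1}&G_{j-1}&I\\G_{j-1}&-G_{j-1}&0\end{pmatrix}.$$
The matrix $G_j$ has $p=2^j$ rows and $\kappa=(j+2)2^{j-1}$ columns.

If $G_j$ annihilates a ternary vector $(x',x'',x''')$, then $G_{j-1}x'=G_{j-1}x''$ and $2G_{j-1}x'+x'''=0$. Parity forces $x'''=0$, and induction gives $x'=x''=0$. So $G_j$ is detecting.

The matrix $G_jG_j^T$ is block diagonal, with blocks $2G_{j-1}G_{j-1}^T+I$ and $2G_{j-1}G_{j-1}^T$. Hence the operator norm satisfies $\|G_j\|^2\le2p-1$, and $\mathcal V$ consists of integer points of norm at most $\sqrt{2p\kappa}$.

The unit cubes centered at these points lie in a ball of radius $2\sqrt{p\kappa}$. Its volume is at most $(8\pi\mathrm e\kappa)^{p/2}$. Therefore
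$$\log|\mathcal V|\le\tfrac p2\big(j+O(\log j)\big)=(1+o(1))\kappa\qquad(j\to\infty).$$
Take $G=G_j$ with $j$ large enough.

## Appendix D: Proof of Lemma 9

Take $g$ groups of $M=\lfloor\epsilon N/g\rfloor=\Omega(N^\epsilon)$ rows each. Every column has a single 1 in each group, in an independent and uniformly chosen row.

Fix a set $S$ of $w$ columns, where $2\le w\le N^{1-\epsilon/2}$. Call a row *odd* if it has an odd number of ones in $S$. For every error vector $x$ with support $S$, the quantity $\|Px\|^2$ is at least the number of odd rows.

Put $w'=\min\{w,\lfloor MN^{-\epsilon/4}\rfloor\}$, so that $w'\ge2$ for large $N$. We first bound the probability that a given group has at most one odd row. Expose all but $w'$ columns of $S$, and let $V$ be the set of rows of the group that are odd at that point. The event is impossible unless $|V|\le w'+1$.

Expose the last $w'$ choices in turn. Call a choice *fresh* if it lies outside $V$ and differs from the earlier ones among these $w'$ choices. All but at most one of the freshly chosen rows must be chosen again. Hence at least $\lfloor w'/2\rfloor\ge w'/3$ choices are not fresh. Each choice fails to be fresh with conditional probability at most $2w'/M$. The probability in question is therefore at most
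$$2^{w'}(2w'/M)^{w'/3}\le N^{-\epsilon w'/15}.$$

If there are fewer than $3g/2$ odd rows in total, then at least $g/4$ groups have at most one. The groups are independent, so this has probability at most
$$2^gN^{-\epsilon w'g/60}\le N^{-\epsilon w'g/70}.$$
Moreover $w'g/w\ge\min\{g,\Omega(N^{\epsilon/4})\}\to\infty$, uniformly in $w$. Thus the probability is at most $N^{-3w}$ for large $N$. There are at most $N^{2w}$ sets of size $w$, and the union bound completes the proof.
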